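\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Dimension-free Score Matching\\ for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are trained by fitting one function to the scores of a target distribution at all noise levels. Kumar, Nagaraj and Sarkar showed that, over a finite class $\cH$, the number of samples needed depends on the dimension $d$ only through $\log|\cH|$ and a $\log\log d$ term. We give an elementary proof of their theorem in under two pages. The noise in the regression label is the difference of two one-step residuals, one for the noising chain and one for the same chain conditioned on its starting point. A single Gaussian shift controls both. The argument also gives a stronger bound: it removes the $\log\log d$ term, the factor of the time horizon, the restrictions on the step size, and all smoothness assumptions on the candidate functions. The original statement leaves two restrictions on its parameters implicit, and we show by example that it is false without them.
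\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A diffusion model \cite{HJA20} adds Gaussian noise to data and learns to undo it. Its statistical core is denoising score matching (DSM) \cite{Vin11}, a least squares problem whose solution estimates the score of the noised distribution. When each of $m$ data points is noised along a Markov trajectory, the labels at different times are strongly dependent, and the squared norm of each label is of order at least $d$. Both facts stand in the way of a dimension-free analysis.

Kumar, Nagaraj and Sarkar \cite{KNS25} obtained a nearly dimension-free bound by treating all noise levels together. They expand the error into Doob martingale increments. They bound the conditional variances through second-order Tweedie formulae, mollification of the Hessian and Lusin's theorem. They then prove a Freedman-type inequality with random subGaussian parameters, take a union bound over its tuning parameter, and use regularity in time to absorb an $\ell_\infty$ term. The full argument runs to about thirty lemmas. We show that a different decomposition of the label noise makes all of these steps unnecessary.

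\subsection{Our Contributions}

\textbf{(1)} We give a \textbf{short, self-contained proof} of the empirical and population bounds of \cite[Theorems 1 and 2]{KNS25}. Its main step is completing the square in a Gaussian density.

\textbf{(2)} The resulting bounds are \textbf{exactly dimension-free}, apart from $\log|\cH|$, and have explicit constants. They do not depend on the number of timesteps. The smoothness parameter $L$ enters only through its product with the step size.

\textbf{(3)} We make explicit the \textbf{range of parameters} in which the statements of \cite{KNS25} should be read, and give counterexamples outside it. These examples are not used in the proof of the bounds.

\subsection{Related work}

\paragraph{Score matching and diffusion models:} Sample complexity bounds for DSM over a class that approximates the score appear in \cite{BMR20,GPPX24}, with polynomial dependence on $d$. A separate line of work derives nonparametric rates under smoothness or manifold assumptions, where the ambient or intrinsic dimension appears in the exponent \cite{OAS23,YP25,SAL25,Zhu26}. The closest work is \cite{KNS25}, and we know of no other proof of its theorem. We take from it the formulation, the idea of conditioning backward in time, and the plan of bounding the empirical error first. The residual $w_j+vs_j(x_j)$ used below also appears there, as one part of a Doob increment, and its conditional covariance is computed there. The formula for a Gaussian posterior's moment generating function that we use is classical; see \cite{Efr11}.

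\paragraph{Learning from dependent data:} Keeping a negative quadratic term in the basic inequality for least squares is the offset method of Liang, Rakhlin and Sridharan \cite{LRS15}. Ziemann and Tu \cite{ZT22} combine it with martingale noise and a lower tail bound from hypercontractivity, and our outer argument has the same form. Our lower tail estimate is Maurer's inequality \cite{Mau03}, which we reprove. Writing an additive functional of a Markov process in terms of two martingales with different filtrations goes back to Lyons and Zheng \cite{LZ88}. Here both martingales run backward in time, and one of the filtrations also contains the starting point.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the bounds and compares them with \cite{KNS25}. Section~\ref{sec:tech} presents the three lemmas behind them. All proofs are in the Appendix.

\section{Problem setup and preliminaries}\label{sec:setup}

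\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\norm{\cdot}$ for the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. All functions are measurable.

\medskip\noindent
\textbf{Ornstein--Uhlenbeck process:} Let $\pi$ be a distribution on $\R^d$. Start the process $dx_t=-x_t\,dt+\sqrt2\,dB_t$ from $\pi$ and observe it at the times $t_j=j\Delta$, $j\in[N]$, where $\Delta>0$. Write $x_j$ for $x_{t_j}$, and put $\sigma_t^2=1-e^{-2t}$ and $v=\sigma_\Delta^2$. Then
\begin{equation}\label{eq:chain}
x_0\sim\pi,\qquad x_j=e^{-\Delta}x_{j-1}+w_j,
\end{equation}
where the $w_j\sim\cN(0,v\id)$ are independent of each other and of $x_0$. Given $x_0$, the law of $x_j$ is $\cN(e^{-t_j}x_0,\sigma_{t_j}^2\id)$. Hence $x_j$ has a smooth, positive density $p_j$. Its score is $s_j=s(t_j,\cdot)=\nabla\log p_j$.

\medskip\noindent
\textbf{Score matching:} The regression label at time $t_j$ is
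\[
y_j=-\frac{x_j-e^{-t_j}x_0}{\sigma_{t_j}^2}.
\]
We observe $m$ independent trajectories, marked by superscripts $(i)$. Let $\cH$ be a finite class of functions $f:\R^+\times\R^d\to\R^d$, and write $f_j=f(t_j,\cdot)$. The estimator $\hat f$ is any minimizer over $\cH$ of
\[
\hat\cL(f)=\frac1{mN}\sum_{i=1}^m\sum_{j=1}^N\norm{f_j(x_j^{(i)})-y_j^{(i)}}^2 .
\]
The empirical and population score errors are
\[
\cL(f)=\frac\Delta m\sum_{i=1}^m\sum_{j=1}^N\norm{(f_j-s_j)(x_j^{(i)})}^2,
\qquad
\cR(f)=\Delta\sum_{j=1}^N\int\norm{f_j-s_j}^2\,p_j\,dx .
\]

\section{Main results}\label{sec:main}

We need smoothness only of the true score, and only from one side.

\begin{assumption}[Smoothness of the score]\label{as:smooth}
We have $s\in\cH$, and there is $L\ge0$ such that
\begin{equation}\label{eq:onesided}
\inner{s_j(x)-s_j(x')}{x-x'}\le L\norm{x-x'}^2\qquad\text{for all }j\in[N]\text{ and }x,x'\in\R^d .
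\end{equation}
\end{assumption}

In particular, \eqref{eq:onesided} holds when each $s_j$ is $L$-Lipschitz. Both bounds are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{16\Delta(2+Lv)}{v}\le16\bigl(1+(L+2)\Delta\bigr),
\end{equation}
where the inequality follows from $v\ge2\Delta/(1+2\Delta)$.

\begin{theorem}[Empirical $L_2$ bound]\label{thm:emp}
Let Assumption~\ref{as:smooth} hold and let $\delta\in(0,1)$. For all $m,N,d$ and $\Delta$, with probability at least $1-\delta$,
\[
\cL(\hat f)\le\frac{\Gamma}{m}\log\frac{|\cH|}{\delta}.
\]
\end{theorem}

To pass to the population error we use the moment condition of \cite[Assumption 2]{KNS25}.

\begin{assumption}[Hypercontractivity]\label{as:hyper}
There is $\kappa\ge1$ such that, for all $f\in\cH$ and $j\in[N]$,
\[
\bigl(\E\norm{(f_j-s_j)(x_j)}^4\bigr)^{1/4}\le\kappa\bigl(\E\norm{(f_j-s_j)(x_j)}^2\bigr)^{1/2}<\infty .
\]
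\end{assumption}

Requiring $\kappa\ge1$ loses nothing: by Jensen's inequality, a smaller $\kappa$ forces all errors to vanish.

\begin{theorem}[$L_2$ error bound]\label{thm:pop}
Let Assumptions~\ref{as:smooth} and~\ref{as:hyper} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. If
\[
m\ge\max\Bigl\{8\kappa^4,\ \frac{2\Gamma}{\epsilon^2}\Bigr\}\log\frac{2|\cH|}{\delta},
\]
then $\cR(\hat f)\le\epsilon^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Fast inference]
Split $[N]$ into its $k$ residue classes modulo $k$, and give each time the weight $k\Delta$. The $k$ resulting population errors have average $\cR(\hat f)$, so one of them is at most $\cR(\hat f)$. This is how \cite[Theorem 3]{KNS25} follows from the population bound, and it applies here unchanged.
\end{remark}

\medskip\noindent
\textbf{Comparison with prior work:} The hypotheses of \cite{KNS25} are as follows.
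\begin{enumerate}
\item[(H1)] The score is continuously differentiable in $x$ and belongs to $\cH$. Every $f\in\cH$ is $L$-Lipschitz in $x$ at each grid time.
\item[(H2)] At each grid time $t$ there is a set containing $x_t$ with probability at least $1-\delta$ on which, for all $f\in\cH$ and all grid times $t-h\le t$,
\[
\norm{e^{-h}f(t,x)-f(t-h,e^hx)}\le e^hL\sqrt{8h\log(2/\delta)} .
\]
\item[(H3)] With $B=C\log\bigl((L+1)dmN\log(1/\delta)/\Delta\bigr)$, understood to be at least $1$,
\[
\Delta\Bigl(d\,\log\tfrac1\Delta\,\log(2d)\,\log\tfrac{2Nm}{\delta}\,\log\tfrac{B|\cH|}{\delta}\Bigr)^3\le1
\qquad\text{and}\qquad N\Delta\le C\log\tfrac1\Delta .
\]
\end{enumerate}
Put $K=(L+1)^2N\Delta$. Their Theorems 1 and 2 state that, with probability at least $1-\delta$,
\begin{align}
\cL(\hat f)&\lesssim\epsilon^2\quad\text{if}\quad m\gtrsim\frac K{\epsilon^2}\log\frac{B|\cH|}\delta,\label{eq:K1}\\
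\cR(\hat f)&\lesssim\epsilon^2\quad\text{if}\quad m\gtrsim\kappa^2\max\Bigl\{\log\frac N\delta,\ \frac K{\epsilon^2}\log\frac{B|\cH|}\delta\Bigr\},\label{eq:K2}
\end{align}
the second under Assumption~\ref{as:hyper}. Since (H1) implies Assumption~\ref{as:smooth}, we recover both, without (H2), (H3) or the term $\log(N/\delta)$.

\begin{corollary}\label{cor:KNS}
Let Assumption~\ref{as:smooth} hold and let $K\ge1$. Then \eqref{eq:K1} holds for all $\epsilon>0$. Under Assumption~\ref{as:hyper}, \eqref{eq:K2} holds with absolute constants whenever $\kappa^2\epsilon^2\le K$. If $\kappa$ is regarded as a fixed constant, \eqref{eq:K2} holds whenever $\epsilon^2\le K$.
\end{corollary}

The proof in \cite{KNS25} assumes $N\Delta>1$, in the last lemma of its Appendix C, and this gives $K\ge1$. That paper also declares $\kappa$ a fixed constant. In this setting the corollary covers every $\epsilon\le1$. However, the conditions on $K$ and $\epsilon$ do not appear in the printed theorems. The next result shows that no proof can drop either of them.

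\begin{proposition}[Necessity of the parameter range]\label{prop:nec}
For $d=1$ and $\delta=1/4$ there are instances satisfying \textup{(H1)--(H3)} and Assumption~\ref{as:hyper} of each of the following kinds.
\begin{enumerate}
\item[(a)] For any $m$ and all small $\Delta$: $N=L=\kappa=1$, $|\cH|=2$, and $\cL(\hat f)=\cR(\hat f)\ge1/(3m)$ with probability at least $0.3$.
\item[(b)] For any integer $r\ge4$, any $M>0$ and all large integers $k$:
\[
\kappa^4=2r,\quad L=2,\quad |\cH|\le3(er)^k,\quad m=\lfloor\tfrac14rk\log r\rfloor,\quad N=1/\Delta=m^4,
\]
and $\cR(\hat f)\ge M$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

In (a), fix a large $m$, take $\epsilon^2=\sqrt\Delta$ and let $\Delta\to0$. The sample size conditions in \eqref{eq:K1} and \eqref{eq:K2} hold and their conclusions fail, so $K$ must be bounded below.

In (b) we have $K=9$. For fixed $r,\epsilon$ and large $k$, the ratio of $m$ to the sample size expression in \eqref{eq:K2} is at least an absolute constant times $\kappa^2\epsilon^2$, while $M$ is arbitrary. Thus \eqref{eq:K2} fails once $\kappa^2\epsilon^2/K$ exceeds a large constant, and the term $\kappa^4\log|\cH|$ in Theorem~\ref{thm:pop} has the right order. The discrepancy comes from \cite[Appendix E]{KNS25}. There the Paley--Zygmund inequality is used with $\kappa^2$ in place of $\kappa^4$, and a bound for fixed $f$ is applied to $\hat f$ without a union bound.

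\section{Technical results}\label{sec:tech}

The proof rests on the identity
\begin{equation}\label{eq:split}
v\bigl(y_j-s_j(x_j)\bigr)=\bigl(w_j+vy_j\bigr)-\bigl(w_j+vs_j(x_j)\bigr).
\end{equation}
The label noises on the left are strongly correlated across $j$. On the right, the second bracket is $w_j-\E[w_j\mid x_j]$ by Tweedie's formula, and so is a martingale difference in reverse time. The first bracket is the same object for the chain conditioned on $x_0$, because $y_j$ is the score of that chain. One lemma therefore handles both.

\begin{lemma}[One-step residuals]\label{lem:res}
Consider the chain \eqref{eq:chain} with any initial law whose scores satisfy \eqref{eq:onesided}. For all functions $\theta_1,\dots,\theta_N:\R^d\to\R^d$,
\[
\E\exp\sum_{j=1}^N\Bigl(\inner{\theta_j(x_j)}{w_j+vs_j(x_j)}-\frac{v(1+Lv)}2\norm{\theta_j(x_j)}^2\Bigr)\le1 .
\]
\end{lemma}

Each residual is tested in only one direction, which is why $d$ does not appear. For $f\in\cH$, put $g_j=f_j-s_j$ and define, on a single trajectory,
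\[
Q^f=\Delta\sum_{j=1}^N\norm{g_j(x_j)}^2,\qquad
A^f=\Delta\sum_{j=1}^N\inner{g_j(x_j)}{y_j-s_j(x_j)} .
\]
Applying Lemma~\ref{lem:res} to the two brackets of \eqref{eq:split} bounds the linear term by the quadratic one.

\begin{lemma}[Label noise]\label{lem:noise}
Under Assumption~\ref{as:smooth}, every $f\in\cH$ satisfies $\E\exp\bigl((4A^f-Q^f)/\Gamma\bigr)\le1$.
\end{lemma}

Since the trajectories are independent, Markov's inequality and a union bound now give Theorem~\ref{thm:emp}. For Theorem~\ref{thm:pop} it remains to show that $\cL(f)$ is rarely much smaller than its mean $\cR(f)$.

\begin{lemma}[Lower tail]\label{lem:lower}
Under Assumption~\ref{as:hyper}, every $f\in\cH$ satisfies $\bP\bigl(\cL(f)<\cR(f)/2\bigr)\le e^{-m/(8\kappa^4)}$.
\end{lemma}

\section{Conclusion}

Along a noising trajectory, the DSM label noise is a difference of two sequences of conditionally subGaussian increments. Once this is seen, dimension-free score matching follows from the usual analysis of least squares over a finite class. The only smoothness used is a one-sided bound on the true score, and its effect vanishes as $L\Delta\to0$. We have not considered the bootstrapped estimator proposed in \cite{KNS25}, whose labels depend on earlier fitted scores.

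\newpage
\appendix

\noindent
Appendices~\ref{app:conc}--\ref{app:gen} contain the complete proof of the bounds and use no cited result. Appendix~\ref{app:nec} is independent of them and constructs the examples.

\section{Martingale Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $\varphi$ be the density of $\cN(0,v\id)$, so that $p_j(x)=\E\,\varphi(x-e^{-\Delta}x_{j-1})$. Completing the square gives $e^{\inner\theta w}\varphi(w)=e^{v\norm\theta^2/2}\varphi(w-v\theta)$. By Bayes' rule, for all $x,\theta\in\R^d$,
\[
\E\bigl[e^{\inner\theta{w_j}}\bigm| x_j=x\bigr]
=\frac{\E\bigl[e^{\inner{\theta}{x-e^{-\Delta}x_{j-1}}}\varphi(x-e^{-\Delta}x_{j-1})\bigr]}{p_j(x)}
=e^{v\norm\theta^2/2}\,\frac{p_j(x-v\theta)}{p_j(x)} .
\]
Integrating \eqref{eq:onesided} along the segment from $x$ to $x-v\theta$ gives
\[
\log\frac{p_j(x-v\theta)}{p_j(x)}\le-v\inner\theta{s_j(x)}+\frac{Lv^2}2\norm\theta^2 .
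\]
Let $\xi_j$ be the exponential of the $j$th summand in the lemma. With $\theta=\theta_j(x)$, the two displays say that $\E[\xi_j\mid x_j]\le1$.

Put $M_j=\xi_1\cdots\xi_j$ and $M_0=1$. We show by induction that $\E[M_j\mid x_j]\le1$. Both $\xi_j$ and $x_j$ are functions of $(x_{j-1},w_j)$, and $w_j$ is independent of $(M_{j-1},x_{j-1})$. Therefore
\[
\E[M_j\mid x_{j-1},w_j]=\xi_j\,\E[M_{j-1}\mid x_{j-1}]\le\xi_j ,
\]
and conditioning on $x_j$ completes the step. Hence $\E M_N\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\lambda=1/(4(2+Lv))$ and
\begin{align*}
\Lambda&=\sum_{j=1}^N\Bigl(-2\lambda\inner{g_j(x_j)}{w_j+vs_j(x_j)}-2\lambda^2v(1+Lv)\norm{g_j(x_j)}^2\Bigr),\\
\Lambda'&=\sum_{j=1}^N\Bigl(2\lambda\inner{g_j(x_j)}{w_j+vy_j}-2\lambda^2v\norm{g_j(x_j)}^2\Bigr).
\end{align*}
Lemma~\ref{lem:res} with $\theta_j=-2\lambda g_j$ gives $\E e^\Lambda\le1$.

Given $x_0=u$, the trajectory is the chain \eqref{eq:chain} started from the point $u$. Its score at time $t_j$ is $x\mapsto-(x-e^{-t_j}u)/\sigma_{t_j}^2$. This map satisfies \eqref{eq:onesided} with $L=0$ and takes the value $y_j$ at $x_j$. So Lemma~\ref{lem:res} with $\theta_j=2\lambda g_j$ gives $\E[e^{\Lambda'}\mid x_0]\le1$.

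The $w_j$ cancel in the average of the two exponents:
\[
\frac{\Lambda+\Lambda'}2=\frac{\lambda v}\Delta\Bigl(A^f-\lambda(2+Lv)Q^f\Bigr)=\frac{4A^f-Q^f}\Gamma .
\]
The lemma follows from $e^{(\Lambda+\Lambda')/2}\le(e^\Lambda+e^{\Lambda'})/2$.
\end{proof}

\section{Convergence of Empirical Risk Minimization}\label{app:erm}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
The average of $Q^f$ over the $m$ trajectories is $\cL(f)$. Let $H^f$ be the average of $A^f$. By independence and Lemma~\ref{lem:noise}, $\E\exp\bigl(m(4H^f-\cL(f))/\Gamma\bigr)\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
\[
4H^f-\cL(f)\le\frac\Gamma m\log\frac{|\cH|}\delta\qquad\text{for all }f\in\cH .
\]
Expanding the squares gives $N\Delta\bigl(\hat\cL(f)-\hat\cL(s)\bigr)=\cL(f)-2H^f$. This is at most $0$ for $f=\hat f$, because $s\in\cH$. Equivalently, $\cL(\hat f)\le4H^{\hat f}-\cL(\hat f)$, and the theorem follows.
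\end{proof}

\section{Generalization error bounds}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We may assume $\cR(f)>0$. Put $Z=Q^f/\cR(f)$, so that $Z\ge0$ and $\E Z=1$. By Minkowski's inequality and Assumption~\ref{as:hyper},
\[
(\E Z^2)^{1/2}\le\frac\Delta{\cR(f)}\sum_{j=1}^N\bigl(\E\norm{g_j(x_j)}^4\bigr)^{1/2}\le\kappa^2 .
\]
Take $u=1/(2\kappa^4)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\E e^{-uZ}\le1-u+u^2\kappa^4/2\le e^{-3u/4}$. Markov's inequality gives
\[
\bP\Bigl(\sum_{i=1}^mZ^{(i)}<\frac m2\Bigr)\le e^{um/2}e^{-3um/4}=e^{-m/(8\kappa^4)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By Lemma~\ref{lem:lower} and a union bound, with probability at least $1-\delta/2$ we have $\cR(f)\le2\cL(f)$ for all $f\in\cH$. By Theorem~\ref{thm:emp}, with probability at least $1-\delta/2$ we have $\cL(\hat f)\le\epsilon^2/2$. On both events, $\cR(\hat f)\le\epsilon^2$.
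\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KNS}]
If $|\cH|=1$, then $\hat f=s$. Otherwise $\log(2|\cH|/\delta)\le2\log(B|\cH|/\delta)$. Since $(L+2)\Delta\le2K$ and $K\ge1$, \eqref{eq:Gamma} gives $\Gamma\le48K$. So Theorem~\ref{thm:emp} implies \eqref{eq:K1}. If $\kappa^2\epsilon^2\le K$, then $\max\{8\kappa^4,2\Gamma/\epsilon^2\}\le96\kappa^2K/\epsilon^2$, and Theorem~\ref{thm:pop} implies \eqref{eq:K2}. If only $\epsilon^2\le K$, the same inequality holds with $96\kappa^2$ in place of $96$.
\end{proof}

\section{Necessity of the parameter range}\label{app:nec}

\begin{proof}[Proof of Proposition~\ref{prop:nec}(a)]
Let $\pi=\cN(0,1)$, so that $s(t,x)=-x$. Let $N=1$ and $\cH=\{s,s+c\}$, where $c=(m(e^{2\Delta}-1))^{-1/2}$. Then (H1) and Assumption~\ref{as:hyper} hold with $L=\kappa=1$, (H2) is trivial, and (H3) holds for small $\Delta$.

The variable $y_1-s_1(x_1)$ is a centered Gaussian of variance $1/v-1=mc^2$. Its sample mean is therefore $cW$ with $W\sim\cN(0,1)$, and $\hat\cL(s+c)-\hat\cL(s)=c^2(1-2W)$. So $\hat f=s+c$ with probability $\bP(W>1/2)>0.3$. Both errors then equal $\Delta c^2$, which tends to $1/(2m)$ as $\Delta\to0$.
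\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}(b)]
We take a very wide target and hide a large error in a region that the sample misses. Let $x_0=DU$ with $U\sim\cN(0,1)$ and $D\ge1$. Then $s(t,x)=-x/V_t$, where $V_t=e^{-2t}D^2+\sigma_t^2\ge1$.

Put $n=rk$ and let $\Phi$ be the standard normal distribution function. For $\ell\in[n]$, call the interval $\{u:\ell-1<n\Phi(u)<\ell\}$ the $\ell$th cell. For $S\subseteq[n]$ with $|S|=k$, define
\[
G_S(u)=\sum_{\ell\in S}\max\bigl\{0,\,1-|2n\Phi(u)-2\ell+1|\bigr\}.
\]
This function is bounded and Lipschitz, and it vanishes outside the cells indexed by $S$. It satisfies $\E G_S(U)^2=1/(3r)$ and $\E G_S(U)^4=1/(5r)$. Let $\cH$ consist of $s$ and all the functions
\[
f_S^\pm(t,x)=s(t,x)+e^t\Bigl(2\sqrt{rM}\,G_S(e^tx/D)\pm\frac1D\Bigr).
\]
Then $|\cH|=1+2\binom nk\le3(er)^k$. We fix a large $k$ and then let $D\to\infty$, holding the variables $U^{(i)}$ and $w_j^{(i)}$ fixed. In this limit $e^{t_j}x_j/D\to U$ and $s_j(x_j)=O(1/D)$.

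\emph{The hypotheses.} The Lipschitz constant of $f_S^\pm(t,\cdot)$ is at most $1+O(1/D)$ for $t\le1$, which gives (H1) with $L=2$. A function of the form $e^tF(e^tx)$ contributes nothing to the left side of (H2). Since $V_t=e^{-2h}V_{t-h}+\sigma_h^2$, that side equals
\[
\frac{e^h\sigma_h^2\,|x|}{V_tV_{t-h}}\qquad\text{for every }f\in\cH .
\]
As $\sigma_h^2\le\sqrt{2h}$, (H2) holds on the set $|x|\le\sqrt{2V_t\log(2/\delta)}$, which has probability at least $1-\delta$. Since $\log|\cH|=O(m)$ and $\Delta=m^{-4}$, (H3) holds for large $k$.

By bounded convergence, for $f\ne s$ the ratio $\E|g_j(x_j)|^4/(\E|g_j(x_j)|^2)^2$ tends to $9r/5<\kappa^4$, and $\cR(f)$ tends to a limit of at least $4M/3$. So for large $D$, Assumption~\ref{as:hyper} holds and every $f\ne s$ in $\cH$ has $\cR(f)\ge M$.

\emph{The minimizer.} Let $Y$ count the cells containing none of $U^{(1)},\dots,U^{(m)}$. Then
\[
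\E Y=n(1-1/n)^m\ge ne^{-2m/n}\ge k\sqrt r\ge2k .
\]
The events that two given cells are empty are negatively correlated, because $1-2/n\le(1-1/n)^2$. Hence $\operatorname{Var}Y\le\E Y$, and Chebyshev's inequality gives $\bP(Y<k)\le2/k$.

On the event $Y\ge k$, let $S$ index $k$ empty cells. Almost surely, for all large $D$, $G_S$ vanishes at every point $e^{t_j}x_j^{(i)}/D$. Then
\[
\hat\cL(f_S^\pm)-\hat\cL(s)=\mp\frac{2\Xi}D+O(D^{-2}),
\qquad \Xi=\frac1{mN}\sum_{i,j}e^{t_j}y_j^{(i)} .
\]
The variable $\Xi$ is a nondegenerate Gaussian that does not depend on $D$. So for all large $D$ one of $f_S^\pm$ has strictly smaller loss than $s$. By Fatou's lemma, $\liminf_{D\to\infty}\bP(\hat f\ne s)\ge1-2/k>1/2$.
\end{proof}

\end{document}
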